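# Symmetry Is Not Enough: A Continued-Fraction Law for Multiplication in Bounded-Score Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Positional encodings that mirror the symmetries of a task let Transformers multiply a long number by a short one. We ask which encodings can handle two long numbers in one forward pass, and at what cost. We study the *chirp encoding*, the relative encoding that assigns $(\cos\pi\alpha k^2,\sin\pi\alpha k^2)$ to the offset $k$. Our main model has fixed head dimension, arbitrary token-wise maps, and polylogarithmic precision and query–key scores, and it must tolerate rounding errors. In this model we determine, up to polylogarithmic factors and for every $\alpha$, the number of heads needed to multiply two operands of comparable length on $n$ tokens. It is the ratio between $n$ and the nearest continued-fraction denominator of $\alpha$. Thus $O(\log^2 n)$ heads suffice for almost every frequency, whereas relative encodings of fixed range or period need nearly $n$. For badly approximable $\alpha$ we also construct a single Transformer that multiplies all sufficiently long inputs. It has fixed rational weights, gated MLPs and an inverse temperature polynomial in $n$, and it is correct in exact arithmetic and under any rounding to $O(\log n)$ bits. These results concern representation, not gradient descent.

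## 1 Introduction

Sabbaghi, Pappas, Hassani and Goel [SPHG24] propose a recipe for length generalization: identify the symmetries of the task and tie the positional vectors accordingly. For addition this gives relative positional encoding (RPE). For multiplication they add a uniform positional encoding (UPE) on the multiplier, and models trained on 5-digit multiplicands then extend to much longer ones. The multiplier, however, has at most three digits. Their parallel algorithm needs it to be short.

The obstacle is that multiplication has a three-way structure. Digits $i$ and $j$ contribute to column $i+j$, while an encoding only describes pairs of positions. We show that a relative encoding can nevertheless supply this structure, provided that its phase is quadratic. How well it does so depends on the arithmetic of its frequency.

Our first two findings concern *bounded-score Transformers*. These have fixed head dimension, arbitrary token-wise maps, and polylogarithmic precision and query–key scores, and they must tolerate rounding errors. Section 3 gives the definition.

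**(F1) Continued fractions determine the cost of multiplication.** With the chirp of frequency $\alpha$ and operands of comparable length, the required number of heads is, up to polylogarithmic factors,
$$h_\alpha(n)=\min_q\ \max\{n/q,\ q/n\},$$
where $q$ ranges over the continued-fraction denominators of $\alpha$. Five layers attain the upper bound. The lower bound holds at every depth and for uniformly random operands. All chirps have the same translation symmetry, yet their costs range from logarithmic to nearly linear.

**(F2) Short-range RPE with UPE requires a short multiplier.** If the relative encoding is constant or periodic beyond a range $R$, then $H$ heads can only handle a shorter operand of about $HR$ digits, up to polylogarithmic factors. For operands of comparable length, a periodic chirp attains this trade-off.

**(F3) One network suffices for all long inputs.** For the golden ratio, or any other badly approximable frequency, one Transformer with fixed depth, width and weights multiplies all sufficiently long inputs without a scratchpad. This network lies outside the bounded-score model. It uses gated MLPs, no normalization, and an inverse temperature polynomial in $n$.

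**Related Work.** Experiments on length generalization for multiplication have fixed one operand's length [J+23, SPHG24] or used a scratchpad [C+25]. The closest construction we know is that of Feng et al. [F+24]. They multiply $n$-digit numbers with a constant-depth, log-precision decoder of hidden dimension $O(n^2)$, and (F3) gives constant dimension in the encoder setting. Baliga and Kim [BK26] run a packed FFT on a linear-length scratchpad with linearly many parameters. They also prove that top-$k$ hard attention needs such a scratchpad, a bound that does not apply to our dense heads. Chen, Liang and Lin [CLL25] study what encodings can contribute by counting the distinct operators in a task. Luo et al. [L+21] use the FFT to accelerate RPE, while we use RPE to perform a Fourier transform.

Several of our tools are classical. The chirp identity is due to Bluestein [Blu70], Fourier multiplication of packed digits to Schönhage and Strassen [SS71], and signed digits to Avizienis [Avi61]. Gaussian windows are standard for nonuniform Fourier transforms [DR93]. The link between quadratic phases and continued fractions goes back to Hardy and Littlewood [HL14]. We also use linearized softmax [G+23] and the simulation of hard attention by temperature [YSCA24]. The lower bound combines the information-transfer argument for multiplication [AA80], communication arguments for Transformers [SHT23], and polynomial approximation of attention [AS23].

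## 2 Preliminaries: Positional Encodings

Write $e(t)=\exp(2\pi\sqrt{-1}\,t)$, and let $\|t\|$ be the distance from $t$ to the nearest integer.

**Pairwise Positional Encoding.** As in [SUV18, SPHG24], position $i$ gives position $j$ the score $\langle \mathbf q_i,\mathbf k_j+p_{ij}\rangle$. We write $p_{ij}=W_R\,\rho(i,j)$ for a table $\rho$ and a matrix $W_R$. With $\mathbf u_i=W_R^{\top}\mathbf q_i$, the score becomes
$$\langle \mathbf q_i,\mathbf k_j\rangle+\langle \mathbf u_i,\rho(i,j)\rangle .$$
The table is *relative* if it depends only on $i-j$. Under *UPE*, the vector $p_{ij}$ depends only on $j$ when $j$ lies in the multiplier. For such $j$ we absorb it into $\mathbf k_j$ and set $\rho(i,j)=0$.

**Chirp Positional Encoding.** For $\alpha\in\mathbb R$ let $\chi(k)=e(\alpha k^2/2)$. The chirp table lists the real and imaginary parts of $\chi(i-j)$. It does not depend on the input length. Expanding $(i-j)^2$ gives
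$$e(-\alpha ij)=\overline{\chi(i)}\ \chi(i-j)\ \overline{\chi(j)}. \tag{2.1}$$
So a Fourier kernel is a relative encoding, up to phases that each token can apply by itself.

**Continued Fractions.** Let $1=q_0\le q_1<q_2<\cdots$ be the denominators of the convergents of $\alpha$. The list is finite exactly when $\alpha$ is rational. We use two standard facts [Khi64].

- **(CF1)** If $q<q'$ are consecutive denominators, then $\|q\alpha\|\le 1/q'$. If $q$ is the last one, then $\|q\alpha\|=0$, and we put $q'=\infty$.
- **(CF2)** If $q$ is a denominator, then $\|r\alpha\|\ge 1/(2q)$ for all integers $0<r<q$.

For consecutive denominators $q\le n<q'$ we have $h_\alpha(n)=\min\{n/q,\ q'/n\}$. In particular $1\le h_\alpha(n)\le n$.

## 3 Length Generalization for Multiplication

**Data format.** Fix a base $B\ge2$. The input is an $m$-digit multiplier $x$, the symbol $\times$, and an $l$-digit multiplicand $y$. Leading zeros are allowed and serve as padding. There are $n=m+l+1$ positions, numbered from the right starting at $0$. After one pass of an encoder, position $i$ must output digit $i$ of $xy$.

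**Model.** Fix a head dimension $d\ge2$. A *bounded-score Transformer of precision $P$* has $H$ heads in total, arranged in any number of layers. It may depend on $m$ and $l$. For each head, token $i$ computes
$$\mathbf q_i,\mathbf k_i,\mathbf u_i\in[-P,P]^d,\qquad v_i\in[-1,1],\qquad \gamma_i,b_i\in[-2^P,2^P].$$
These may be arbitrary functions of its position, its symbol and the head outputs that it received in earlier layers. The same holds for its final answer. The scores are
$$s_{ij}=\langle \mathbf q_i,\mathbf k_j\rangle+\langle \mathbf u_i,\rho(i,j)\rangle+\gamma_j+b_i\,\mathbb 1[j<i],$$
where $\rho(i,j)\in[-1,1]^d$. The head returns $\sum_j\operatorname{softmax}_j(s_{ij})v_j$ to token $i$, with an error of at most $2^{-P}$. The network is *correct on an input* if all its outputs are right for every choice of these errors.

Absolute and rotary encodings of dimension $d$ are included, because queries and keys may depend on the position. The large biases $\gamma_j$ and $b_i$ allow one-sided attention and linear recency biases.

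Throughout this section, $n$ is sufficiently large and $P\ge C_0\log n$. The constants $C_0$ and $C$ depend only on $B$ and $d$. The case of interest is $P=\operatorname{polylog}(n)$.

### (M1) The cost of a chirp is its distance to a convergent

**Theorem 3.1.** *Consider bounded-score Transformers with the chirp table of any frequency $\alpha\in\mathbb R$.*

1. *For all $m$ and $l$, some five-layer network with $O(h_\alpha(n)\log n)$ heads is correct on every input.*
2. *If $m,l\ge n/3$, every network with at most $h_\alpha(n)/P^{C}$ heads, of any depth, is correct on at most a $2^{-\Omega(n)}$ fraction of the inputs.*

*The implied constants do not depend on $\alpha$.*

By (2.1), a few heads evaluate a digit polynomial at the points $e(-\alpha s)$. Tokens multiply these evaluations, and a second layer interpolates the product. A denominator $q$ guarantees that blocks of about $q$ digits can be recovered from about $q\log n$ evaluations. If $q<n$, we pay for $n/q$ blocks. If $q>n$, we pay for $q/n$ times as many evaluations as there are tokens.

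Conversely, when $n$ is far from every denominator, the chirp is a periodic sequence times a slowly varying one. A head can then carry only about $n/h_\alpha(n)$ bits across a cut of the sequence. The two arguments meet at every length.

Let $H_\alpha(n)$ be the least number of heads that is correct on all inputs when $m=\lfloor (n-1)/2\rfloor$ and $P=\lceil C_0\log n\rceil$.

**Corollary 3.2.**

1. *For almost every $\alpha$, $H_\alpha(n)=O_\alpha(\log^2n)$.*
2. *For rational $\alpha$, $H_\alpha(n)=n^{1-o(1)}$.*
3. *If $\alpha$ is irrational with irrationality exponent $\mu\in[2,\infty]$, then*
$$\limsup_{n\to\infty}\frac{\log H_\alpha(n)}{\log n}=1-\frac2\mu,\qquad \liminf_{n\to\infty}\frac{\log H_\alpha(n)}{\log n}=0 .$$

For $\mu>2$ the cost is therefore far from monotone. It rises polynomially between certain denominators and then falls back to $O(\log n)$. Success at one length need not predict success at longer or shorter ones.

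### (M2) Short-range encodings confine the multiplier

Say that a relative table has *range $R$* if it is $R$-periodic on $\{k\ge R\}$ and on $\{k\le -R\}$. This covers clipped RPE, bucketed RPE with a maximal distance, and periodic tables. It also covers tables supported on short offsets, which is the pattern suggested by the learned positional maps in [SPHG24].

**Theorem 3.3.** *Let $t=\lfloor\min(m,l)/2\rfloor$. Suppose that each head of a bounded-score Transformer uses a relative table of range $R$, with or without UPE on the multiplier. If $HR\le t/P^C$, the network is correct on at most a $2^{1-t/2}$ fraction of the inputs.*

*Conversely, for $R\le n$, the chirp with $\alpha=1/R$ has range $2R$ and multiplies all inputs with $O((n/R)\log n)$ heads.*

Both lower bounds measure bandwidth. They do not apply to heads of dimension $\Theta(\log n)$ or to polynomially large query–key scores, either of which can route tokens arbitrarily.

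## 4 Beyond Growing Models: One Network for All Lengths

The networks of Theorem 3.1 have arbitrary token-wise maps, and their size grows with $n$. For frequencies with bounded $h_\alpha$, sharper attention lets us remove both features.

**Model.** A *gated Transformer* has a symbol embedding, finitely many layers, and a linear readout followed by an argmax. Each layer applies
$$z_i\leftarrow z_i+W_O\sum_j\operatorname{softmax}_j\!\Big(n^{c}\,\big\langle W_Qz_i,\ W_Kz_j+W_R\,\rho(i-j)\big\rangle\Big)W_Vz_j,$$
$$z_i\leftarrow z_i+W_3\big(\operatorname{ReLU}(W_1z_i+b_1)\odot(W_2z_i+b_2)\big).$$
Here $c$ is a fixed integer, the MLP is the gated one of [Sha20], and
$$\rho(k)=\big(\mathbb 1[k>0],\ \cos\pi\alpha k^2,\ \sin\pi\alpha k^2\big).$$
There is no absolute encoding. The model depends on $n$ only through the factor $n^c$.

**Theorem 4.1.** *For every $\kappa>0$ there are a gated Transformer with rational weights and constants $n_0,C_1$ with the following property. Suppose that $r\|r\alpha\|\ge\kappa$ for all integers $r\ge1$. Then the Transformer outputs $xy$ on every input with $n\ge n_0$. It remains correct if every weight, positional feature and intermediate value is perturbed by at most $n^{-C_1}$.*

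The golden ratio satisfies the hypothesis with $\kappa=1/3$. Shorter inputs can be padded to length $n_0$. Activations are bounded and scores are $O(n^c)$, so $O(\log n)$ bits of precision suffice.

The proof packs $\Theta(\log n)$ digits into each word, which pays for the logarithmic oversampling in Theorem 3.1. The network computes the word size, the Gaussian window and all phases itself.

The usual identification-in-the-limit argument [Gol67, H+25] now applies.

**Corollary 4.2.** *Fix such an $\alpha$ and an enumeration of the gated Transformers with rational weights. Consider the learner that returns the first model that is correct on all inputs with $n_0\le n\le\ell$. For all sufficiently large $\ell$, its model is correct at every length $n\ge n_0$.*

*Proof.* By Theorem 4.1 there is a first model that is correct at all these lengths. Each of its finitely many predecessors errs on some input, and a large enough $\ell$ includes these inputs. ∎

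This argument gives no explicit bound on $\ell$.

## 5 Conclusion

Translation symmetry alone does not determine whether a bounded-score Transformer can multiply cheaply. Within the chirp family, the cost follows the continued fraction of the frequency. Three questions remain open. We do not know whether the chirp can be dropped from Theorem 4.1, since our lower bounds do not cover its sharp heads. We do not know whether a generic relative table, without quadratic structure, permits polylogarithmically many heads. Finally, we have not shown that gradient descent finds any of these networks.

## Appendix A: Proofs

### A.1 Three lemmas

For $v\in\mathbb R^n$, write $\langle v\rangle=\frac1n\sum_jv_j$.

**Lemma A.1 (linear heads).** *Let $|f|\le1$ and $0<\varepsilon\le1$. A head with scores $\varepsilon f(i-j)$ and values $v$ returns*
$$\langle v\rangle+\frac\varepsilon n\sum_jf(i-j)\big(v_j-\langle v\rangle\big)+O(\varepsilon^2\|v\|_\infty).$$

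*Proof.* The weight of $j$ is $\frac1n\big(1+\varepsilon f(i-j)-\frac\varepsilon n\sum_{j'}f(i-j')+O(\varepsilon^2)\big)$. Multiply by $v_j$ and sum. ∎

**Lemma A.2 (interpolation).** *Let $0<\eta\le1/2$ and $\nu\ge2$, and let $S\ge\nu/\eta$ be an integer. Let $(\lambda_s)_{-S\le s<S}$ be the probability vector proportional to $\exp(-\eta^2s^2/\nu)$. Suppose that $\|r\alpha\|\ge\eta$ for $1\le r\le D$. Then every polynomial $Z(z)=\sum_{j=0}^DZ_jz^j$ satisfies, for $0\le k\le D$,*
$$\Big|\sum_s\lambda_s\,Z(e(-\alpha s))\,e(\alpha ks)-Z_k\Big|\le4e^{-\nu}\sum_j|Z_j|.$$

*Proof.* The sum over $s$ equals $\sum_jZ_j\sum_s\lambda_se(\alpha(k-j)s)$. It therefore suffices to show that $|\sum_s\lambda_se(s\xi)|\le4e^{-\nu}$ whenever $\|\xi\|\ge\eta$.

Put $\sigma=\sqrt\nu/\eta$. By Poisson summation,
$$G(\xi):=\sum_{s\in\mathbb Z}e^{-s^2/\sigma^2}e(s\xi)=\sigma\sqrt\pi\sum_{p\in\mathbb Z}e^{-\pi^2\sigma^2(\xi-p)^2}.$$
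Thus $G(0)\ge\sigma\sqrt\pi$. For $\|\xi\|\ge\eta$, we use $(\eta+t)^2\ge\eta^2(1+t)$ for integers $t\ge0$ to get
$$|G(\xi)|\le2\sigma\sqrt\pi\sum_{t\ge0}e^{-\pi^2\nu(1+t)}\le3e^{-\pi^2\nu}G(0).$$
The terms with $|s|\ge S$ have total absolute value at most $2e^{-S^2/\sigma^2}G(0)\le2e^{-\nu}G(0)$. The normalized truncated sum is therefore at most $(3e^{-\pi^2\nu}+2e^{-\nu})/(1-2e^{-\nu})\le4e^{-\nu}$. ∎

**Lemma A.3 (carries).** *Let $\beta\ge2$ and $c_0,\dots,c_{n-1}\ge0$ be integers, and put $t_k=\sum_{j<k}c_j\beta^{j-k}$. Let $g_0=0,g_1,\dots,g_n$ be integers with $|g_k-t_k|\le0.51$, and put*
$$E_k=c_k+g_k-\beta g_{k+1}.$$
*Let $o_k=1$ if the last nonzero term of $E_0,\dots,E_{k-1}$ exists and is negative, and let $o_k=0$ otherwise. Then, for $k<n$, digit $k$ of $\sum_jc_j\beta^j$ in base $\beta$ is $(E_k-o_k)\bmod\beta$.*

*Proof.* Since $\beta t_{k+1}=c_k+t_k$, we have $|E_k|\le0.51(\beta+1)<\beta$. Hence $\sum_{j<k}E_j\beta^j$ has absolute value less than $\beta^k$, and it has the sign of its last nonzero term. Its quotient by $\beta^k$ thus has floor $-o_k$. Finally, $\sum_jE_j\beta^j\equiv\sum_jc_j\beta^j\pmod{\beta^n}$ by telescoping. ∎

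### A.2 Proof of Theorem 3.1: upper bound

**Fourier sums.** Apply Lemma A.1 with $\varepsilon=2^{-P/2}$ to the two coordinates of the chirp, and use a uniform head to obtain $\langle v\rangle$. Token $i$ knows $\sum_j\chi(i-j)$. It therefore obtains $\sum_j\chi(i-j)v_j$ with error $O(n2^{-P/2})$.

Complex values are split into real and imaginary parts, and values of size $n^{O(1)}$ are rescaled. By (2.1) and its conjugate, for any integers $i_0,j_0$, a constant number of heads in one layer give token $i$ the sum
$$\sum_jv_j\,e\big(\pm\alpha(i+i_0)(j+j_0)\big). \tag{A.1}$$
Indeed, every remaining phase depends on $i$ alone or on $j$ alone. Taking $C_0$ large makes the error smaller than any prescribed inverse polynomial in $n$.

**Column sums.** Let $q$ be a denominator attaining $h_\alpha(n)$, so that $q\le n^2$. Put
$$N=\lceil\min(q,n)/2\rceil,\qquad J=\lceil n/N\rceil,\qquad \eta=\frac1{2q},$$
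$$\nu=\ln(100n^2B^2),\qquad K=\Big\lceil\frac{\nu}{\eta n}\Big\rceil .$$
Then $JK=O(h_\alpha(n)\log n)$. Since $2N-2<q$, (CF2) gives $\|r\alpha\|\ge\eta$ for $1\le r\le2N-2$.

For $0\le a<J$ define the block polynomials
$$X_a(z)=\sum_{0\le j<N}x_{aN+j}z^j,\qquad Y_a(z)=\sum_{0\le j<N}y_{aN+j}z^j,$$
where missing digits are zero. Put $Z_a=\sum_{a'+a''=a}X_{a'}Y_{a''}$ for $0\le a\le2J-2$. The column sum $c_k=\sum_{i+j=k}x_iy_j$ is the sum over $a$ of the coefficients of $z^{k-aN}$ in $Z_a$. At most two values of $a$ have $0\le k-aN\le2N-2$.

For $-Kn\le s<Kn$, assign the point $z_s=e(-\alpha s)$ to token $s\bmod n$. In layer 1, $O(JK)$ sums of the form (A.1) give this token all the values $X_a(z_s)$ and $Y_a(z_s)$. It then computes all $Z_a(z_s)$. In layer 2, another $O(JK)$ such sums give token $k$ the numbers
$$\sum_s\lambda_sZ_a(z_s)\,e(\alpha(k-aN)s)$$
for all $a$, with $\lambda$ as in Lemma A.2 for $S=Kn$.

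The coefficients of $Z_a$ sum to at most $n^2B^2$. So each relevant number is within $0.04$ of the desired coefficient. All quantities are of size $n^{O(1)}$, and for large $C_0$ the head errors add less than $0.1$ in total. Rounding gives $c_k$ exactly.

**Carries.** We use Lemma A.3 with $\beta=B$. In the next three layers, $\mathbf q$ and $\mathbf u$ are zero. Token $0$ ignores the head outputs, since $t_0=g_0=o_0=0$.

- In layer 3, take $\gamma_j=j\ln B$ and $b_i=n^2$. After rescaling, token $k$ obtains $\sum_{j<k}B^jc_j/\sum_{j<k}B^j$. This gives $t_k$, and hence $t_{k+1}$, to within $0.01$. The token rounds its estimate of $t_{k+1}$ to an integer $g_{k+1}$.
- In layer 4, take $\gamma_j=nj$ and $b_i=2n^2$. This selects the preceding token. Token $k$ recovers the integer $g_k$ and computes $E_k$.
- In layer 5, take $\gamma_j=n(j+n\mathbb 1[E_j\ne0])$, $b_i=2n^2$ and $v_j=\mathbb 1[E_j<0]$. Token $k$ recovers $o_k$.

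In each case the unwanted positions receive exponentially small weight. Token $k$ outputs $(E_k-o_k)\bmod B$. ∎

### A.3 Proofs of Theorem 3.1 (lower bound) and Theorem 3.3

Let $t=\lfloor\min(m,l)/2\rfloor$, and cut the positions into the two sides $\{j<t\}$ and $\{j\ge t\}$. Call a table *$r$-simple* if each side splits into at most $r$ cells with the following property. For every cell and every $i$ on the other side, each coordinate of $j\mapsto\rho(i,j)$ is within $2^{-2P}$ on that cell of a polynomial of degree at most $2P$.

**Proposition A.4.** *If every head has an $r$-simple table, the network is correct on at most a fraction $(2^{HrP^{C'}}+1)B^{-t}$ of the inputs, where $C'$ depends only on $d$.*

*Proof.* Alice holds the positions below $t$ and Bob holds the rest. They simulate the network one layer at a time. We show that each head requires at most $rP^{C'}$ bits. Put $\varepsilon=2^{-P}/100$.

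Fix a head and a cell. Its owner knows the positive measure
$$\pi=\sum_{j\in\text{cell}}e^{\gamma_j}\,\delta_{(j,\mathbf k_j,v_j)}.$$
For a query $i$ on the other side, put $\phi_i(j,\mathbf k)=\langle\mathbf q_i,\mathbf k\rangle+\langle\mathbf u_i,\rho(i,j)\rangle$. The term $b_i\mathbb 1[j<i]$ is constant on the cell and known to the receiver. Up to this known factor, the cell contributes
$$U=\int v\,e^{\phi_i}\,d\pi\qquad\text{and}\qquad V=\int e^{\phi_i}\,d\pi$$
to the numerator and the denominator of the softmax average.

*Polynomial approximation.* We have $|\phi_i|\le A:=2dP^2$. Replacing $\rho$ by its polynomial approximation changes $\phi_i$ by at most $dP2^{-2P}\le\varepsilon/4$. On $[-A-1,A+1]$, a Taylor polynomial of degree $O(A)$ approximates the exponential to within $\varepsilon e^{-A}/2$. Composing the two gives a polynomial $\Pi_i(j,\mathbf k)$ of degree at most $D=O(dP^3)$ with
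$$|\Pi_i-e^{\phi_i}|\le\varepsilon e^{\phi_i}$$
for all $j$ in the cell and all $\mathbf k\in[-P,P]^d$.

*Compression.* Consider the monomials of degree at most $D$ in $(j,\mathbf k)$, together with their products with $v$. There are at most $M=2(D+1)^{d+1}$ of them. By Carathéodory's theorem for cones, some positive measure $\pi'$ on at most $M$ atoms of $\pi$ gives all of them the same integrals as $\pi$. This measure does not depend on the query.

Let $U'$ and $V'$ be the contributions of $\pi'$. Both $|U-U'|$ and $|V-V'|$ are at most $\varepsilon(V+V')$. The second inequality gives $V'\le2V$, so both are at most $3\varepsilon V$.

*Encoding.* The owner discards the atoms of $\pi'$ whose log-weight is below $-2^{P+1}$. Since $V\ge e^{-2^P-A}$, this changes each integral by at most $Me^{2A-2^P}V\le\varepsilon V$. The remaining log-weights lie in $[-2^{P+1},2^{P+1}]$, because $\pi'$ has the same total mass as $\pi$.

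For each remaining atom, the owner sends $j$ exactly, and sends $\mathbf k_j$, $v_j$ and the log-weight to within $2^{-2P}$. This takes $O(dP)$ bits per atom and changes each integral by at most a further $6\varepsilon V$.

The receiver now knows $U$ and $V$ to within $10\varepsilon V$, for all of its queries. It sums over the cells and adds the exact contribution of its own side. The resulting ratio is within $20\varepsilon/(1-10\varepsilon)<2^{-P}$ of the true head output. The simulation is thus an admissible execution of the network. With messages padded to a fixed length, its transcript has at most $HrP^{C'}$ bits.

*Counting.* On any input where the network is correct, Bob outputs the digits of $\lfloor xy/B^t\rfloor$. Fix his input, and suppose that $x\ge B^t$. Alice's $B^t$ possible inputs give distinct values of $\lfloor xy/B^t\rfloor$, while Bob's output is determined by the transcript. So the network is correct on at most $2^{HrP^{C'}}$ of them. The inputs with $x<B^t$ form a fraction $B^{t-m}\le B^{-t}$. ∎

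**Proof of Theorem 3.1(2).** Let $q\le n<q'$ be consecutive denominators. By (CF1), $\alpha=(p+\delta)/q$ with $p\in\mathbb Z$ and $|\delta|\le1/q'$. Then
$$\chi(k)=e\!\Big(\frac{pk^2}{2q}\Big)\,e\!\Big(\frac{\delta k^2}{2q}\Big),$$
and the first factor has period $2q$.

Split each side by residue modulo $2q$, and also into intervals of length $\Delta=q/(2\pi n|\delta|)$. If $\delta=0$, use a single interval. On a cell containing $j_0$,
$$\chi(i-j)=\chi(i-j_0)\,e^{\sqrt{-1}\,\theta(j)},\qquad \theta(j)=\frac{\pi\delta}{q}\big((i-j)^2-(i-j_0)^2\big),$$
and $|\theta(j)|\le1$. The Taylor polynomial of degree $P$ in $\theta$ has degree $2P$ in $j$ and error at most $2^{-2P}$. The number of cells is at most
$$2q\Big(1+\frac n\Delta\Big)\le2q+\frac{4\pi n^2}{q'}\le\frac{15\,n}{h_\alpha(n)}.$$

Take $C=C'+1$. If $H\le h_\alpha(n)/P^C$, then $HrP^{C'}\le15n/P\le t/2$, since $t\ge n/6-1$. Proposition A.4 bounds the fraction of correct inputs by $2^{1-t/2}$. ∎

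**Proof of Theorem 3.3.** On each side, make the $R$ positions nearest the cut singletons, and split the other positions by residue modulo $R$. Under UPE, remove the multiplier positions from these cells and put them in one more cell. For every $i$ on the other side, $\rho(i,\cdot)$ is constant on each cell. The table is therefore $3R$-simple. If $HR\le t/P^C$, then $3HRP^{C'}\le t/2$, and Proposition A.4 applies.

For the converse, $R$ is a denominator of $1/R$, so $h_{1/R}(n)\le n/R$. Apply Theorem 3.1(1). ∎

### A.4 Proof of Corollary 3.2

By Theorem 3.1, $\log H_\alpha(n)=\log h_\alpha(n)+O(\log\log n)$. For $q_k\le n<q_{k+1}$ we have $h_\alpha(n)\le\sqrt{q_{k+1}/q_k}$ and $k=O(\log n)$.

For almost every $\alpha$, the Borel–Bernstein theorem [Khi64] gives $q_{k+1}/q_k=O_\alpha(k^2)$. Hence $h_\alpha(n)=O_\alpha(\log n)$, and Theorem 3.1(1) gives part 1.

For rational $\alpha$ with last denominator $q$, we have $h_\alpha(n)=n/q$ for $n\ge q$. This gives part 2.

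For part 3, the function $\log h_\alpha(n)/\log n$ vanishes at $n=q_k$. On $[q_k,q_{k+1}]$ it peaks at $\sqrt{q_kq_{k+1}}$, with value
$$\frac{\log q_{k+1}-\log q_k}{\log q_{k+1}+\log q_k}.$$
Rounding the peak to an integer changes this value by $o(1)$. Now use the standard formula $\mu=1+\limsup_k\log q_{k+1}/\log q_k$. ∎

### A.5 Proof of Theorem 4.1

Decreasing $\kappa$, we may assume that it is rational. All estimates below are uniform in the input and in $\alpha$.

**Programs.** An *array* is a vector in $\mathbb R^n$ that may depend on the input. A *program* is a fixed finite list of arrays. It starts from the digit array (zero at $\times$), the indicator $\mathbb 1_\times$, rational constants, and the constants $n$ and $1/n$. Each later array is an entrywise sum, product or ReLU of earlier arrays, or a head
$$i\mapsto\sum_j\operatorname{softmax}_j\big(\langle\mathbf q_i,\mathbf k_j\rangle+\langle\mathbf u_i,\rho(i-j)\rangle\big)v_j$$
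whose arguments are earlier arrays.

**Lemma A.5 (compilation).** *For every program there is a gated Transformer with rational weights that holds each array $f$ of the program in one coordinate, as $n^{-\operatorname{ex}(f)}f$ for a fixed integer $\operatorname{ex}(f)\ge0$.*

*Proof.* Use a fresh coordinate for each step. A uniform head on $\mathbb 1_\times$ gives $1/n$. The constant $n$ is stored as $1$, with exponent $1$.

The MLP computes linear maps and ReLU, and it computes products by $fg=\operatorname{ReLU}(f)g-\operatorname{ReLU}(-f)g$. Multiplying by $1/n$ raises an exponent, so the exponents of summands can be matched. Products add exponents, ReLU preserves them, and a head inherits the exponent of its values. None of these exponents depends on $c$.

Choose $c$ to be at least every $\operatorname{ex}(u)$ and every $\operatorname{ex}(q)+\operatorname{ex}(k)$ that occurs among the coordinates of a head. Multiply each query coordinate by the power of $1/n$ that brings the corresponding total to exactly $c$. With query $(\mathbf q,\mathbf u)$, key $(\mathbf k,0)$ and positional vector $(0,\rho)$, the factor $n^c$ restores the scores of the program. ∎

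Call an array $f$ *computable* if $\|f\|_\infty\le n^{O(1)}$ and, for every $a$, some program contains an array within $n^{-a}$ of $f$ on all sufficiently long inputs. Complex arrays are treated as pairs. Two closure properties hold.

- Sums, products, ReLUs and heads of computable arrays are computable. These operations are $n^{O(1)}$-Lipschitz on polynomially bounded arguments. For heads this follows from $\|\operatorname{softmax}(s)-\operatorname{softmax}(s')\|_1\le2\|s-s'\|_\infty$.
- A polynomially bounded array is computable if, for every $a$, it is within $n^{-a}$ of a computable array.

**Lemma A.6 (basic operations).** *If the arrays mentioned are computable, so are the following.*

1. *The sum $\sum_jv_j$, the index $i$, the prefix sums $\sum_{j<i}v_j$, and $\mathbb 1[f\ge1]$ for integer-valued $f$.*
2. *The array $v_{j(i)}$, if $j(i)$ maximizes a head score with gap at least $1$. In particular, $v_{t_i}$ for integer-valued $t$, read as zero when $t_i$ is out of range.*
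3. *The quotient $\lfloor A/D\rfloor$ and the remainder, for integer-valued $A\ge0$ and $D\ge1$.*
4. *The reciprocal $1/D$ for $D\ge n^{-O(1)}$, the exponential $e^f$ for $f\le O(\log n)$, and the constant $\ln B$.*
5. *The arrays $e(\pm\alpha ni)$ and $\sum_jv_j\,e(\pm\alpha ij)$.*

*Proof.* (1) A uniform head gives the sum. For integer $f$, we have $\mathbb 1[f\ge1]=\operatorname{ReLU}(f)-\operatorname{ReLU}(f-1)$. By Lemma A.1 with $\varepsilon$ a high power of $1/n$, the array
$$\Lambda_f(v)_i=\sum_jf(i-j)\big(v_j-\langle v\rangle\big)$$
is computable for each coordinate $f$ of $\rho$.

Take $f(k)=\mathbb 1[k>0]$. Then $n\Lambda_f(\mathbb 1_\times)_i=n\mathbb 1[i>l]-i$. This integer is positive exactly when $i>l$, so we obtain $\mathbb 1[i>l]$ and then $i$. The prefix sum is $\Lambda_f(v)_i+i\langle v\rangle$.

(2) Multiplying the scores by $n$ makes the error exponentially small. The scores $2t_ij-j^2$ select $j=t_i$, and an indicator handles indices out of range.

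(3) Suppose first that $A<nD$. The score $j(2A+1-D)-j^2D$ increases by the odd integer $2(A-jD)+1$ from $j-1$ to $j$. It is therefore maximized at $\lfloor A/D\rfloor$ with gap at least $1$. In general $A<n^r$ for a fixed $r$, and we divide successively by $Dn^{r-1},\dots,Dn,D$.

(4) Rescale so that $D\ge1$, and put $j'=j-n/2$. If $|A/D|\le n/4$, consider the head with values $j'$ and scores $n(2j'A-j'^2D)$. Up to a constant, these scores equal $-nD(j'-A/D)^2$. So its output $w$ is within $1$ of $A/D$.

Given a computable $g$ with $|g-1/D|\le(4/n)^r$, apply this to $A=(n/4)^{r+1}(1-gD)$. Then $g+(4/n)^{r+1}w$ is within $(4/n)^{r+1}$ of $1/D$. Starting from $g=0$ and $r=0$ shows that $1/D$ is computable.

The head with scores $f_i\mathbb 1_\times(j)$ and values $\mathbb 1_\times$ returns $w=e^f/(e^f+n-1)$. Hence $e^f=(n-1)w/(1-w)$ is computable.

Finally, $t=\sum_{j=n}^{Bn-1}1/j$ is computable and lies within $1/n$ of $\ln B$. Each step $t\mapsto t-1+Be^{-t}$ reduces the error to at most its square.

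(5) Put $(Tv)_i=\sum_j\chi(i-j)v_j$. If $v$ has mean zero, the two chirp coordinates of $\Lambda$ give $Tv$. For $v=\mathbb 1_0-\mathbb 1_1$ this is $\chi(i)-\chi(i-1)$, so prefix sums give the array $\chi(i)$. For general $v$ with sum $w$, we have $Tv=T(v-w\mathbb 1_0)+w\chi$.

Identity (2.1) and conjugation now give the Fourier sums. Applying them to $\mathbb 1_{n-1}$ and $\mathbb 1_1$ and multiplying the results gives $e(\pm\alpha ni)$. ∎

**Packing.** By Lemma A.6, the following constants are computable:
$$w=2\Big\lfloor\frac1n\sum_{i=1}^n\Big\lfloor\frac ni\Big\rfloor\Big\rfloor=2\ln n+O(1),\qquad \beta=B^w,\qquad N=\lceil n/w\rceil .$$
For large $n$ we have $n\le\beta\le n^{O(1)}$. The array $B^{j\bmod w}$ is also computable. So are $l=\sum_ii\,\mathbb 1_\times(i)$ and, by selection, the zero-extended digit arrays $x_j$ and $y_j$.

The $k$-th digit of $x$ in base $\beta$ is
$$X_k=\sum_{kw\le j<(k+1)w}x_jB^{j\bmod w}.$$
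It is a difference of two prefix sums, read at indices capped at $n-1$. The cap is harmless because $x_{n-1}=0$. Thus $X_k$ is computable, and so is the corresponding $Y_k$. Put $X(z)=\sum_{k<N}X_kz^k$ and $Y(z)=\sum_{k<N}Y_kz^k$. Their product has coefficients $c_k<\beta^3$ and degree at most $2N-2<n$.

**Convolution.** For $1\le r\le2N-2<2n/w$, the hypothesis on $\alpha$ gives
$$\|r\alpha\|\ge\eta:=\frac{\kappa w}{2n}.$$
Fix an integer $a\ge1$. Apply Lemma A.2 with $\nu=aw$ and $S=Kn$, where $K=\lceil2a/\kappa\rceil$. Since $K$ is a constant, the indices $-S\le s<S$ occupy a constant number of arrays.

The weights $\lambda_s$ are computable by Lemma A.6(4). The values $X(e(-\alpha s))$ and $Y(e(-\alpha s))$ are computable by Lemma A.6(5), using fixed powers of $e(\pm\alpha ni)$ to pass between blocks of $n$ indices. In the same way, the array
$$k\mapsto\mathbb 1[k\le2N-2]\sum_s\lambda_s\,X(e(-\alpha s))\,Y(e(-\alpha s))\,e(\alpha ks)$$
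is computable. It is within $4e^{-aw}N^2\beta^2$ of $c_k$. As $a$ is arbitrary and $\beta$ does not depend on $a$, the array $(c_k)$ is computable.

**Carries and unpacking.** Put $c_j=0$ for $j<0$, and define
$$g_k=\Big\lfloor\frac{c_{k-1}\beta^2+c_{k-2}\beta+c_{k-3}}{\beta^3}+\frac12\Big\rfloor .$$
The omitted terms of $t_k$ sum to at most $1/(\beta-1)\le0.01$, so Lemma A.3 applies. The arrays $g_k$, $g_{k+1}$ and $E_k$ are computable by selection and integer division.

For $k\ge1$, we obtain $o_k$ by selecting the value $\mathbb 1[E_j<0]$ with the scores
$$2n\,\mathbb 1[j<k]+n\,\mathbb 1[E_j\ne0]+j,$$
and we set $o_0=0$. The base-$\beta$ digits $F_k=(E_k-o_k+\beta)\bmod\beta$ of $xy$ are therefore computable. So is digit $i$ in base $B$, which equals
$$\big\lfloor F_{\lfloor i/w\rfloor}/B^{\,i\bmod w}\big\rfloor\bmod B .$$

**Readout and precision.** Take a program with an array $f$ within $1/4$ of this digit for all $n\ge n_0$. Append the arrays $2jf-j^2$ for $j=0,\dots,B-1$. The correct digit maximizes them with margin at least $1/2$. Compile the program by Lemma A.5, with a common exponent for these $B$ arrays. The resulting readout is correct with margin $n^{-O(1)}$.

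The network has fixed depth, its activations are bounded by a constant, and its scores are $O(n^c)$. Each layer therefore magnifies small perturbations of its inputs, weights and intermediate values by at most $n^{O(1)}$. For $C_1$ large enough, perturbations of size $n^{-C_1}$ cannot change the argmax. ∎
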